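# Tabular PGQL converges when the Q-learning weight is small

Claude

*Autonomous unpublished manuscript*

## Abstract

PGQL adds to policy gradient a Q-learning update, applied to Q-values that are read off the policy. Its existing analysis concerns fixed points only. We ask whether the updates actually find a good policy, and whether both are needed. We show that the expected tabular update converges exponentially fast to a neighborhood of the optimal Q-values, provided that the Q-learning weight is small, the temperature is scaled to the initial error, the online data cover all states, and the replay data cover all state-action pairs. The data distributions may otherwise change arbitrarily.

The bounds are polynomial in the problem size and coverage for a slowly learned one-step critic. When the value function is learned at least as fast as the policy, they are polynomial for a Monte Carlo critic that includes the entropy bonus, and for the plain Monte Carlo critic with two actions. For the plain critic with more actions our bound can be exponential in the number of states. In the Monte Carlo setting, two examples show that neither update has such a guarantee alone.

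## 1 Introduction

Policy gradient methods improve a policy using the actions that it currently takes. With a softmax policy, an action that has become unlikely receives almost no gradient, and recovering it can take exponential time. Q-learning from a replay buffer keeps updating such actions. It also bootstraps off-policy, which is risky when parameters are shared between Q-values.

O'Donoghue et al. (2017) combined the two in an algorithm called PGQL. They estimate the Q-values from the log-probabilities of the policy and a state value, and apply Q-learning to that estimate. They prove that the tabular fixed points are nearly optimal at low temperature, and report better data efficiency and stability than either component.

It does not follow that the updates approach a good policy. The classical theorem for Q-learning does not apply, because even with a table one PGQL update changes every Q-value at a state. The usual analysis of policy gradient does not apply either, because replay and the entropy bonus can both make the policy worse.

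In this paper we prove a global convergence bound for tabular PGQL, under coverage assumptions and with a small Q-learning weight. The proof gives each term a role. Policy gradient prevents the policy from losing much value, which keeps the targets of the replay update under control. Replay moves the preferences of neglected actions at a rate that does not depend on their probabilities. We then extend the result to sampled updates, and conclude with examples in which each term fails alone. Our weights are much smaller than those of the original experiments, which we do not claim to explain.

### 1.1 Prior work

Agarwal et al. (2021) prove asymptotic convergence of softmax policy gradient, and polynomial bounds after adding a log barrier or a natural gradient. We use their observation that the unperturbed update improves every state at once. Mei et al. (2020) give rates whose constants depend on the trajectory, and Li et al. (2023) show that the running time can be exponential. Laroche & Tachet des Combes (2021) allow general state weightings. Wang et al. (2026) show that stale data can speed up the escape from a poor initial policy in bandits.

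The closest guarantee for a hybrid method is that of Zhou et al. (2023). They fit a separate critic to on-policy returns and off-policy Bellman targets, and then take a natural gradient step. They allow function approximation, and their rates are better than ours. PGQL applies both errors directly to the policy parameters, with no preconditioner, importance weights or inner regression. We know of no published global convergence theorem for it.

The Q-value estimate resembles the dueling architecture (Wang et al., 2016), whose off-policy stability was raised as a question by Tang et al. (2023). Lee (2026) and Saha et al. (2026) analyze tabular methods of this kind. The latter assume a fixed behavior policy and, as in our first case, learn advantages faster than values.

Including the entropy bonus in the critic follows Schulman et al. (2017) and Nachum et al. (2017). Without it, a softmax policy can have several self-consistent Q-functions (Asadi & Littman, 2017), so we prove convergence to a neighborhood. The sup-norm argument in §3.1 is the standard one for asynchronous value iteration (Bertsekas & Tsitsiklis, 1996).

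## 2 Reinforcement learning

We consider a finite Markov decision process with states $\mathcal S$, $n\ge2$ actions, expected rewards $r$, transition matrix $P$ and discount $\gamma\in(0,1)$. We write $V^\pi,Q^\pi,A^\pi$ for the values, Q-values and advantages of a policy $\pi$, $P^\pi$ for its transition matrix, and $H^\pi(s)$ for its entropy at $s$. The optimal values are $V^\star$ and $Q^\star$, and $\mathcal T^\star Q=r+\gamma P\max_bQ(\cdot,b)$. A subscript $s$ selects the vector over actions at state $s$.

### 2.1 PGQL

The parameters are a table of preferences $W(s,a)$ and a table of values $V(s)$. At temperature $\alpha>0$ the policy is $\pi_s\propto\exp(W_s/\alpha)$, and the Q-value estimate is

$$
\tilde Q(s,a)=V(s)+\tilde A(s,a),\qquad \tilde A(s,a)=\alpha(\log\pi(s,a)+H^\pi(s))=W(s,a)-\pi_s\cdot W_s .
$$

Since $\pi_s\cdot\tilde A_s=0$ and $H^\pi\le\log n$, we have

$$
0\le\max_a\tilde A(s,a)\le\alpha\log n,\qquad |\pi(s,a)\tilde A(s,a)|\le\alpha(1+\log n). \tag{1}
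$$

The identity $V^\star-V^\pi=(I-\gamma P^\pi)^{-1}(V^\star-\pi\cdot Q^\star)$ then gives

$$
\|V^\star-V^\pi\|_\infty\le\frac{2\|\tilde Q-Q^\star\|_\infty+\alpha\log n}{1-\gamma}. \tag{2}
$$

**Update.** Let $d_t(s)$ be the online state distribution at time $t$, and $\mu_t(s,a)$ the replay distribution. Given a critic $\hat Q$ and a weight $\eta\in[0,1]$, put $\delta=\mathcal T^\star\tilde Q-\tilde Q$ and

$$
x(s,a)=(1-\eta)\,d_t(s)\pi(s,a)\,(\hat Q-\tilde Q)(s,a)+\eta\,\mu_t(s,a)\,\delta(s,a).
$$

We have $\alpha\nabla_{W_s}\log\pi(s,a)=\mathbf 1_a-\pi_s$, where $\mathbf 1_a$ is a unit vector. So the expected PGQL update, in continuous time, is

$$
\dot W_s=\sum_ax(s,a)(\mathbf 1_a-\pi_s)+\xi_s,\qquad 
\dot V(s)=c\Big(\sum_ax(s,a)+\xi'(s)\Big). \tag{3}
$$

Here $c>0$ is the ratio of the two learning rates. The terms $\xi,\xi'$ are disturbances, which we use later to handle sampling. They are zero for the exact update.

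**Critics.** The *one-step* critic is $\hat Q=r+\gamma PV$, as in the grid world experiment of O'Donoghue et al. The *Monte Carlo* critic is $\hat Q=Q^\pi$, as in their analysis. The *soft Monte Carlo* critic is a variant in which future entropy is counted too: $\hat Q=r+\gamma PV^\pi_\alpha$, where $V^\pi_\alpha$ is the value of $\pi$ for the reward $r+\alpha H^\pi$.

**Coverage.** We assume that a number $K$ satisfies, for all $s,a,t$,

$$
K\ge n|\mathcal S|,\qquad K\ge\frac1{1-\gamma},\qquad d_t(s)\ge\frac1K,\qquad \mu_t(s,a)\ge\frac1K. \tag{4}
$$

Otherwise $d_t$ and $\mu_t$ are arbitrary measurable functions of time, and may depend on the run so far. For instance, $d_t$ may be the discounted or the non-discounted state distribution. The replay distribution may mix recent or prioritized experience with a fixed share of exploratory data.

## 3 Convergence of PGQL

In this section we state the main result and prove it, first for the one-step critic and then for the Monte Carlo critics. Let $N\le n^{|\mathcal S|}$ be the number of distinct value functions of deterministic policies.

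**Main result.** *There is an absolute constant $k$ such that the following holds with $C=K^k$. Assume (4) and $0<\eta\le1/C$. Let $E>0$ bound the initial error $\|\tilde Q_0-Q^\star\|_\infty$, and let every entry of $\xi,\xi'$ be at most $\eta^2E$ in absolute value. Suppose that we are in one of these cases.*

| Case | Critic | Temperature | Ratio $c$ | Further condition |
|---|---|---|---|---|
| 1 | one-step | $\alpha\le\eta E$ | $c\le\eta^2$ | none |
| 2 | soft Monte Carlo | $\alpha=\eta^{1/2}E$ | $c\ge1$ | none |
| 3 | Monte Carlo | $\alpha=\eta^{3/2}E$ | $c\ge1$ | $n=2$ |
| 4 | Monte Carlo | $\alpha\le\eta E$ | $c\ge1$ | $K\ge N$ |

*Then, with $\lambda=\min(c,\eta)$, every solution of (3) satisfies at all times*

$$
\|\tilde Q_t-Q^\star\|_\infty\le C\big(e^{-\lambda t/C}+\sqrt\eta\big)E. \tag{5}
$$

By (2) the policy is nearly optimal as well. The constants involve neither the gaps between actions nor the probability of the optimal action. In case 4, however, $K$ can be exponential in $|\mathcal S|$.

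**Conventions.** Scaling $r,W,V,\alpha,\xi,\xi'$ by a common factor preserves (3), so we take $E=1$. We write $|\cdot|$ for the Euclidean norm. The notation $X\lesssim Y$ means $X\le K^jY$ for an absolute constant $j$, and $O(Y)$ is a quantity whose norm is $\lesssim Y$. The constants $C_1,C_2,\dots$ are fixed powers of $K$. Derivatives are understood almost everywhere.

**Reduction.** Fix $M>1$ and consider an initial interval of time on which $\|\tilde Q-Q^\star\|_\infty\le M$. Put $\epsilon=\sqrt\eta M$. We shall show that, when $\epsilon$ is below a fixed negative power of $K$, we have on this interval

$$
\|\tilde Q_t-Q^\star\|_\infty\le C_1\big(e^{-\lambda t/C_1}+\sqrt\eta M^2\big). \tag{6}
$$

No constant in the proof depends on $M$. Now choose $M=3C_1$, and $\eta$ so small that also $\sqrt\eta M^2\le1$. The right side of (6) is then at most $2C_1<M$. By continuity the interval never ends, and (5) follows.

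On this interval $\|\delta\|_\infty\le2M$. Write $D=(1-\eta)d_t\ge1/(2K)$ and $m(s)=\eta\sum_a\mu_t(s,a)\delta(s,a)=O(\eta M)$. Suppressing the state, (3) becomes

$$
\begin{aligned}
\dot W_a&=\pi_a\big[D(\hat Q_a-\pi\cdot\hat Q-\tilde A_a)-m\big]+\eta\mu_a\delta_a+\xi_a,\\
\dot V&=c\big[D(\pi\cdot\hat Q-V)+O(\eta M)\big].
\end{aligned}\tag{7}
$$

We call a table $z$ *centered* if $\sum_az(s,a)=0$ for every $s$. To center a table is to subtract its mean at each state. If $z$ is centered and $u(s,a)=z(s,a)-\pi_s\cdot z_s$, then $|u|\ge|z|$, and so

$$
z\cdot\dot W=\sum_{s,a}x\,u+z\cdot\xi,\qquad \sum_{s,a}\mu_tu^2\ge|z|^2/K. \tag{8}
$$

The inequality holds however close $\pi$ is to being deterministic.

### 3.1 One-step critic

Here we treat case 1. We show that $V$ behaves like value iteration, and then that $\pi$ and $W$ follow it. By (1) we have $|V-V^\star|\lesssim M$, so $|\hat Q-\tilde Q|\lesssim M$ and $|\dot V|\lesssim cM$.

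**The policy loses little.** Fix a state and a vector $y\in\mathbb R^n$. Suppose that $|\hat Q_s-y|\le\beta$ on some interval of time, where $\beta\ge\eta M$. We claim that

$$
h=\pi_s\cdot y\ \text{ decreases by at most } O(\beta) \text{ between any two times in that interval.} \tag{9}
$$

Let $p_a=\pi_a(y_a-h)$. Then $\alpha\dot h=p\cdot\dot W_s$, and $\dot W_s=Dp+O(\beta)$ by (1) and (7). So $\dot h\ge0$ unless $|p|\lesssim\beta$. In that event the most likely action $a$ satisfies $|y_a-h|\le n|p|\lesssim\beta$. Hence $h$ can decrease only while it lies in a fixed union of $n$ intervals of total length $O(\beta)$, which proves (9).

**Replay recovers the best action.** Let $\tau=\eta^{-3/2}$. In a time $\tau$, both $V$ and $\hat Q$ move by $O(\epsilon)$. Fix a state and a time $t\ge\tau$. Let $y$ be $\hat Q_s$ at that time, and let $a$ maximize $y_a$. We claim that for some $C_2$ and every sufficiently large $C_3$,

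$$
V_t(s)\le y_a-C_3\epsilon\quad\Longrightarrow\quad h(t)\ge y_a-C_2\epsilon. \tag{10}
$$

Suppose not. By (9), we have $y_a-h\ge C_2\epsilon-O(\epsilon)$ throughout $[t-\tau,t]$. For large $C_2$ the bracket in the first line of (7) is therefore nonnegative there. By (1) we also have $\delta_a\ge\hat Q_a-V-\alpha\log n\ge C_3\epsilon/2$. So

$$
\dot W_a\ge\frac{\eta C_3\epsilon}{2K}-\eta^2 .
$$

The mean of $W_s$ moves at speed at most $\eta^2$. The centered value of $W_a$ thus rises by at least $C_3M/(2K)-2\sqrt\eta$ over the interval. But centering $W$ is the same as centering $\tilde Q$, so this value can move by at most $4M$. This is a contradiction for $C_3\ge12K$.

**The values.** Let $G(s)=\max_a\hat Q(s,a)-V(s)$, the Bellman residual of $V$, and let $t\ge\tau$. If $G(s)\ge C_3\epsilon$, then (7) and (10) give $\dot V(s)\ge cG(s)/(4K)$, once $C_3$ is large compared with $C_2$. If $G(s)\le-C_3\epsilon$, then (7) alone gives $\dot V(s)\le cG(s)/(4K)$.

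At a state where $|V-V^\star|$ is largest, $G$ has the sign of $V^\star-V$ and magnitude at least $(1-\gamma)\|V-V^\star\|_\infty$. So this norm decays at rate at least $c/(4K^2)$ whenever it exceeds $KC_3\epsilon$. It is $O(1)$ up to time $\tau$, and $c\tau\le1$. Therefore, at all times,

$$
|V_t-V^\star|\lesssim\beta(t),\qquad\text{where }\ \beta(t)=e^{-ct/(4K^2)}+\epsilon. \tag{11}
$$

**The policy.** Let $L=V^\star(s)-\pi_s\cdot Q^\star_s\ge0$ at time $t$. Apply (9) with $y=Q^\star_s$ on the interval $[\max(0,t-1/c),t]$, where $\beta$ varies by a bounded factor. It shows that $V^\star(s)-h\ge L-O(\beta(t))$ throughout that interval.

If $t\le1/c$, evaluating at time zero gives $L\lesssim1\lesssim\beta(t)$. Otherwise (7) shows that $V(s)$ falls by at least $L/(2K)-O(\beta(t))$ over the interval, and (11) again gives $L\lesssim\beta(t)$. Consequently $\pi\cdot\hat Q-V=O(\beta)$.

**The preferences.** Let $z$ be the centering of $\hat Q-W$, with $u$ as in (8). Then $\hat Q-\tilde Q=u+(\pi\cdot\hat Q-V)$ and $\delta=u+O(\beta)$. The on-policy part of $\sum xu$ equals $\sum D\pi u^2\ge0$, and $\hat Q$ moves at speed $O(\eta^2M)$. So (8) gives

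$$
\frac{d}{dt}|z|\le-\frac\eta K|z|+O(\eta\beta).
$$

Since $|z(0)|\lesssim1$ and $\beta$ decays at a rate below $\eta/(2K)$, we get $|z|\lesssim\beta$. Thus $|\tilde Q-Q^\star|\lesssim\beta$, which is (6).

### 3.2 Monte Carlo critics

We now treat cases 2–4. Here the critic responds instantly to the policy, so we cannot regard it as fixed. Instead we show that almost all of its movement is accounted for by improvement of the policy.

Let $\kappa=1$ for the soft critic and $\kappa=0$ otherwise. Let $\bar V$ be the value of $\pi$ for the reward $r+\kappa\alpha H^\pi$, so that $\hat Q=r+\gamma P\bar V$ and $\bar V=\pi\cdot\hat Q+\kappa\alpha H^\pi$. Note that $\alpha\le\epsilon$ in all three cases.

We shall construct a process $U_t\in\mathbb R^{\mathcal S}$, always equal to a present or past value of $\bar V$. With $v=U-V$, it will satisfy

$$
|U-\bar V|\lesssim\eta M,\qquad 
\|dU\|_1\le4\sum_sdU(s)+O\big(\eta^{3/2}M^2+\sqrt\eta\,|v|^2\big)\,dt. \tag{12}
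$$

The process is either absolutely continuous or piecewise constant. In the second case the inequality refers to its jumps.

Differentiating the Bellman equation for $\bar V$ gives $\dot{\bar V}=(I-\gamma P^\pi)^{-1}g$, where at each state

$$
\alpha g=p\cdot\dot W,\qquad p_a=\pi_a(\hat Q_a-\pi\cdot\hat Q-\kappa\tilde A_a).
$$

The inverse matrix is nonnegative, with column sums $\omega(s)\in[1,K^2]$. Writing $J=\sum_s\bar V(s)$ and $g_-=\max(-g,0)$, we obtain

$$
\dot J=\sum_s\omega g,\qquad \|\dot{\bar V}\|_1\le\dot J+2\sum_s\omega g_- . \tag{13}
$$

**Soft critic.** By (7), $\dot W_s=Dp_s+O(\eta M)$. Therefore

$$
\alpha g(s)\ge|p_s|^2/(4K)-O(\eta^2M^2). \tag{14}
$$

As $\alpha=\sqrt\eta$, we have $g_-\lesssim\eta^{3/2}M^2$. By (13), the choice $U=\bar V$ satisfies (12).

**Two actions.** Again take $U=\bar V$. At a given state put $w=W_1-W_2$ and $\Delta=Q^\pi_1-Q^\pi_2$. Up to $O(|v|+\alpha)$, the two entries of $\delta$ are $\pi_2(\Delta-w)$ and $-\pi_1(\Delta-w)$. Hence

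$$
\dot w=b(\Delta-w)+\zeta,\qquad b=2D\pi_1\pi_2+2\eta(\mu_1\pi_2^2+\mu_2\pi_1^2),\qquad|\zeta|\lesssim\eta|v|+\eta^2 .
$$

Using $\Delta(\Delta-w)\ge(\Delta^2-w^2)/2$ and completing a square,

$$
\alpha g=\pi_1\pi_2\,\Delta\,\dot w\ \ge\ -\frac b2\,\pi_1\pi_2w^2-\frac{\pi_1\pi_2}{2b}\,\zeta^2 .
$$

Now $\pi_1\pi_2w^2\le w^2e^{-|w|/\alpha}\le\alpha^2$, and $\pi_1\pi_2/K\le b\le3$. So $g_-\lesssim\alpha+\zeta^2/\alpha\lesssim\eta^{3/2}+\sqrt\eta|v|^2$, and (12) follows.

**General case.** Since $\alpha\le\eta$, inequality (14) holds by (1) and (7). Together with (13), it shows that $\|\dot{\bar V}\|_1\le2\dot J$ unless $|p|\lesssim\eta M$.

If $|p|\lesssim\eta M$, let $\sigma$ choose the most likely action at each state. Then $|A^\pi(s,\sigma(s))|\le n|p|$. Since $V^\sigma-V^\pi=(I-\gamma P^\sigma)^{-1}A^\pi(\cdot,\sigma)$, the vector $\bar V$ lies within $\ell_1$-distance $\rho=C_4\eta M$ of $V^\sigma$. So $\|\dot{\bar V}\|_1\le2\dot J$ outside $N$ fixed closed balls of radius $\rho$.

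Consider the path of $\bar V$ between times $t_1<t_2$. When it first meets a ball, skip ahead to its last visit to that ball, and repeat with the remaining balls. There are at most $N$ skips, and each changes $\bar V$ and $J$ by at most $2\rho$. Hence

$$
\|\bar V_{t_2}-\bar V_{t_1}\|_1\le2(J_{t_2}-J_{t_1})+6N\rho .
$$

Start $U$ at $\bar V_0$, and reset it to $\bar V$ whenever $\|\bar V-U\|_1$ reaches $12N\rho$. Each jump then raises $\sum_sU(s)$ by at least $3N\rho$. Since $N\le K$, this proves (12).

**Tracking.** The rest of the argument is common to the three cases. By (7), $\dot V=c[Dv+O(\epsilon)]$. Put $Y=(|v|-C_5\epsilon)_+$ with $C_5$ large. As $c\ge1$,

$$
dY\le|dU|-\frac{Y}{4K}\,dt. \tag{15}
$$

Let $z$ be the centering of $r+\gamma PU-W$, with $u$ as in (8). By (12),

$$
\hat Q-\tilde Q=u+(\pi\cdot\hat Q-V)+O(\eta M),\qquad \delta=u+O(Y+\epsilon).
$$

Since $\pi\cdot u=0$, the on-policy part of $\sum xu$ is $\sum D\pi u(u+O(\eta M))\ge-O(\eta^2M^2)$. So (8) gives

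$$
z\cdot\dot W\ge\frac\eta K|z|^2-O\big(\eta(Y+\epsilon)|z|+\eta\epsilon^2\big).
$$

Put $Z=(|z|-C_6\epsilon)_+$ with $C_6$ large. Then

$$
dZ\le O(|dU|)+\Big(O(\eta Y)-\frac{\eta Z}{2K}\Big)dt. \tag{16}
$$

Next define

$$
\ell=\sum_s\Big(V^\star(s)+\frac{\alpha\log n}{1-\gamma}-U(s)\Big)\ge0 .
$$

We have $A^\pi=u+\tilde A+O(\epsilon)$, so $\max A^\pi\lesssim Z+\epsilon$ by (1). Since $V^\star-V^\pi\le\max A^\pi/(1-\gamma)$, it follows that

$$
\ell\lesssim Z+\epsilon,\qquad|\tilde Q-Q^\star|\lesssim Y+Z+\epsilon. \tag{17}
$$

Finally let $\Phi=Y+Z+C_7\ell$. For large $C_7$, (12) shows that the change in $C_7\ell$ absorbs the terms in $|dU|$ in (15) and (16). By (1) and (2) we have $|v|\lesssim M$, so $\sqrt\eta|v|^2\lesssim\epsilon Y+\eta^{3/2}M^2$. Thus $\Phi$ does not increase at jumps, and between them

$$
\dot\Phi\le-\frac Y{4K}-\frac{\eta Z}{2K}+O\big(\epsilon Y+\eta^{3/2}M^2\big)\le-\frac{\eta}{C_8}\Phi+O(\eta^{3/2}M^2).
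$$

The last step uses (17) and the smallness of $\epsilon$. By (2), $\Phi(0)\lesssim1$. Integrating and applying (17) gives (6), which completes the proof.

### 3.3 Practical implementation

**Annealing.** The error floor in (5) can be removed while keeping $\eta$ fixed. Take the exact update with $\sqrt\eta\le1/(8C)$. After a time $(C/\lambda)\log(8C)$ the error is at most $E/4$. Now halve $\alpha$, keeping $W$ and $V$ fixed. By (1) this changes $\tilde Q$ by at most $\alpha\log n\le E/4$, so the result applies again with $E/2$. Repeating, $\tilde Q$ converges to $Q^\star$ exponentially fast.

**Sampling.** Suppose that rewards lie in $[0,1]$ and the parameters start at zero, so that $E=1/(1-\gamma)$. Given a target accuracy $\varepsilon$, choose $\eta$ to be a small inverse polynomial in $K/\varepsilon$, and take equality in the conditions on $\alpha$ and $c$. A polynomial time $T$ then suffices in (5).

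Each step, of size $h$, uses one replayed transition and one online sample. For a Monte Carlo critic the online sample is a rollout, truncated after polynomially many steps. We assume that, at each state-action pair, the mean rewards and transition frequencies of the replayed data are accurate to a small inverse polynomial. The conditional mean of the update is then (3), with disturbances at most $\eta^2E/2$.

By (5), and because each $W_s$ keeps mean zero, the flow stays in a ball of polynomial radius. Stop the iterates if they leave the ball of twice that radius. Within it the sampled updates are polynomially bounded, and the right side of (3) has a polynomial Lipschitz constant for fixed $d_t,\mu_t$.

By the maximal Azuma inequality, with probability $1-q$ the accumulated martingale noise is at most a polynomial times $\sqrt{hT\log(K/q)}$ at every step. Subtract this noise from the iterates and interpolate linearly. For inverse polynomial $h$, the resulting path solves (3) with disturbances at most $\eta^2E$. It therefore obeys (5), and the iterates are never stopped.

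In other words, in all four cases sampled PGQL returns an $\varepsilon$-optimal policy with probability $1-q$, after a number of samples polynomial in $K$, $1/\varepsilon$ and $\log(1/q)$.

## 4 Examples

In this section we check that both terms are needed in the setting of cases 2–4. Slow policy gradient and unstable off-policy bootstrapping are familiar phenomena (Li et al., 2023; Baird, 1995). The examples verify that they occur for the exact update (3) at every constant temperature. The proofs are in the appendix.

### 4.1 Policy gradient alone

Take three states, $n$ actions, $\gamma=1/2$ and $\Delta=1/3000$. Action 1 pays $1/2-\Delta$ in state 1, pays $1$ in state 2, and pays $1/n$ in state 3. Other rewards are zero. Action 2 leads from state 1 to state 2, and every other transition leads to state 3. Let $d_t\ge1/6$, which holds for the discounted distribution from a uniform start. We measure work by $t/\alpha$, the time scale on which the logits $W/\alpha$ move.

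Let $\eta=0$ and $W_0=0$, with either Monte Carlo critic. For large $n$ and every $\alpha>0$, we have $\|V^\star-V^\pi\|_\infty\ge1/n$ until $t/\alpha$ is exponential in $n$. On the other hand $N\le12$. So with uniform replay, cases 2 and 4 reach a smaller error with work polynomial in $n$.

### 4.2 Q-learning alone

Take 20 states on a circle and two actions. The first pays $1$ and moves one step forward. The second pays $0$ and moves five steps back. Replay is uniform.

Let $\eta=1$. For each $c\ge1$ there are a discount $\gamma$, arbitrarily close to $0.99$, and a number $\varepsilon_0>0$ such that, for every $\alpha>0$ and almost every initial point,

$$
\limsup_{t\to\infty}\|V^\star-V^{\pi_t}\|_\infty\ge\varepsilon_0 .
$$

With on-policy data satisfying (4), cases 2 and 3 attain any desired accuracy on this problem and keep it forever.

## 5 Conclusions

We have shown that tabular PGQL converges globally to a neighborhood of the optimal Q-values, given coverage, a small Q-learning weight, and a suitable temperature and learning rate ratio. The bounds are polynomial on every finite problem for a slowly learned one-step critic and for the soft Monte Carlo critic. For the Monte Carlo critics, removing either update destroys the guarantee.

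Two questions remain. For the plain Monte Carlo critic with three or more actions, we do not know whether the dependence on $N$ is necessary. We also have no global result for the moderate weights used in practice.

## References

- Agarwal, Kakade, Lee & Mahajan (2021). On the theory of policy gradient methods. arXiv:1908.00261.
- Asadi & Littman (2017). An alternative softmax operator for reinforcement learning. arXiv:1612.05628.
- Baird (1995). Residual algorithms: reinforcement learning with function approximation. ICML.
- Bertsekas & Tsitsiklis (1996). *Neuro-Dynamic Programming*. Athena Scientific.
- Laroche & Tachet des Combes (2021). Dr Jekyll and Mr Hyde: the strange case of off-policy policy updates. NeurIPS.
- Lee (2026). Spectral analysis of dueling Q-learning. arXiv:2607.08340.
- Li, Wei, Chi & Chen (2023). Softmax policy gradient methods can take exponential time to converge. arXiv:2102.11270.
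- Mei, Xiao, Szepesvári & Schuurmans (2020). On the global convergence rates of softmax policy gradient methods. arXiv:2005.06392.
- Nachum, Norouzi, Xu & Schuurmans (2017). Bridging the gap between value and policy based reinforcement learning. arXiv:1702.08892.
- O'Donoghue, Munos, Kavukcuoglu & Mnih (2017). Combining policy gradient and Q-learning. arXiv:1611.01626.
- Saha, Masoudi, Sheng, Baumann, Pajarinen & Mustafin (2026). V-SHARE: provable convergence guarantees for advantage-based algorithms. arXiv:2610.21448.
- Schulman, Chen & Abbeel (2017). Equivalence between policy gradients and soft Q-learning. arXiv:1704.06440.
- Tang, Munos, Rowland & Valko (2023). VA-learning as a more efficient alternative to Q-learning. arXiv:2305.18161.
- Wang, Schaul, Hessel, van Hasselt, Lanctot & de Freitas (2016). Dueling network architectures for deep reinforcement learning. ICML.
- Wang, Chen, Li & Ding (2026). Fine-tuning on self-generated and reward-weighted data. arXiv:2609.36945.
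- Zhou, Sekhari, Song & Sun (2023). Offline data enhanced on-policy policy gradient with provable guarantees. arXiv:2311.08384.

## A Policy gradient example

Suppose first that $\alpha>1/n$. At state 3 all actions but the first have the same preference. Their gap $w$ to the first action starts at zero, and $\dot w$ is a positive multiple of $1/n-w$. So $w\le1/n$, and $\pi(3,1)\le e/(e+n-1)\le1/2$. The loss at state 3 is at least $1/n$ forever.

Now let $\alpha\le1/n$, and write $o(1)$ for terms that vanish uniformly as $n\to\infty$. Use the time $t'=t/\alpha$. At state 1 put

$$
\theta=W/\alpha,\qquad y_a=e^{-\theta_a},\qquad \tau=\int \frac{d_t(1)}{\sum_be^{\theta_b}}\,dt'.
$$

The logits sum to zero, so $\prod_ay_a=1$ and $\sum_be^{\theta_b}\ge n$. From (3),

$$
\frac{d}{d\tau}(y_a-y_1)=G_a-\alpha(\theta_1-\theta_a),\qquad G_a=\hat Q(1,1)-\hat Q(1,a). \tag{18}
$$

Here $G_2=1/2-\Delta-\pi(2,1)/2+o(1)$, and $G_a=1/2-\Delta$ for $a\ge3$.

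While the logits at states 1 and 2 are at most $1/2$ in absolute value, they move at speed at most $2/n$. This therefore holds up to $t'=n/4$, at which point $1/48\le\tau\le1/4$. Until then the right side of (18) is at least $2/5$ for $a\ne1$. So at that time $y_a-y_1\ge1/120$ for every $a\ne1$.

Continue for as long as $\theta_1$ is the largest logit, $\tau\le6$, and $\theta_1\le\Delta n/2$. In this period $y_1\le1$, and the right side of (18) is at most $1$, so $y_a\le7$. Hence $0\le\alpha(\theta_1-\theta_a)\le\Delta/2+o(1)$, and (18) gives

$$
y_2-y_1\ge\frac1{120}-12\Delta\ge\frac1{240},\qquad y_a-y_1\ge\frac{2\tau}5\quad(a\ge3).
$$

So $\theta_1$ remains the largest logit. If $\tau$ reached $6$, we would have $1\ge y_1^2\,2^{n-2}$, contradicting $\theta_1\le\Delta n/2$. The period can thus end only when $\theta_1=\Delta n/2$. But

$$
\frac{d\theta_1}{dt'}\le\sum_{a\ne1}\pi_a\le240\,n\,e^{-\theta_1},
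$$

so this takes a time at least $(e^{\Delta n/2}-2)/(240n)$. Until then $\pi(1,2)\le1/2$. Action 2 is optimal at state 1 by a margin of $\Delta-1/(2n)$, so the loss exceeds $1/n$ for large $n$.

## B Q-learning example

In this section implied constants may depend on $c$ and $\gamma$, but not on $\alpha$ or $\varepsilon_0$. Put $w(s)=W(s,2)-W(s,1)+1$, $v=V-1/(1-\gamma)$ and $X=(w,v)$. Rescale time to absorb $\mu=1/40$.

Whenever $\pi(s,2)\le\varepsilon_0<1/2$ at every state, we have $w\le1$ and $\dot X=LX+O(\varepsilon_0(1+|X|))$. The linear part $L$ is

$$
\begin{aligned}
\dot w(s)&=2\big(\gamma v(s-5)-v(s)-w(s)\big),\\
\dot v(s)&=c\big(\gamma v(s+1)+\gamma v(s-5)-2v(s)-w(s)\big).
\end{aligned}
$$

**Spectrum.** For $\omega^{20}=1$ put $a_1=1-\gamma\omega$ and $a_2=1-\gamma\omega^{-5}$. The eigenvalues on the corresponding Fourier mode solve $\nu^2+p\nu+q=0$, where $p=2+ca_1+ca_2$ and $q=2ca_1$. The mode $\omega=1$ is stable. For $\omega=e^{i\pi/10}$ and $\gamma=0.99$,

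$$
\operatorname{Re}(p\bar a_1)=(2+c)\operatorname{Re}a_1+c|a_1|^2-c\gamma^2\sin(\pi/10)<0.12-0.14c<0 .
$$

The reciprocals of the two roots sum to $-p/q$, which has positive real part. So one root is unstable, and this persists for nearby $\gamma$.

A purely imaginary root in any mode requires $(\operatorname{Im}q)^2=\operatorname{Re}p\cdot\operatorname{Re}(p\bar q)$. This is a polynomial equation in $\gamma$ that fails at $\gamma=0$. We can therefore choose $\gamma$ near $0.99$ so that $L$ is hyperbolic.

**Nonlinear dynamics.** Suppose that a trajectory has $\pi(s,2)\le\varepsilon_0$ for all $s$ and all $t\ge t_0$. Let $R$ be the supremum of $|X|$ over $[t_0,t]$.

The mode $\omega=1$ is stable, so the mean of $w$ is $O(1+|X_{t_0}|+\varepsilon_0R)$. As $w\le1$, the same bound holds for $w$. It then holds for $v$, whose linear equation is stable given $w$. For small $\varepsilon_0$ it follows that $X$ is bounded.

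By hyperbolicity, a bounded solution satisfies $\limsup|X|=O(\varepsilon_0(1+\limsup|X|))$. So $X$ eventually stays in the ball $B=\{|X|\le1/2\}$. In $B$ the preference gaps lie in $[1/2,3/2]$, and so $\pi(s,2)\le\varepsilon_0$ forces $\alpha$ to be small.

On $B$ the vector field then differs from $LX$ by a map with Lipschitz constant $O(\alpha^{-1}e^{-1/(2\alpha)})$, which is small when $\varepsilon_0$ is. For a small Lipschitz perturbation of a hyperbolic linear field, the points whose forward orbits stay in $B$ lie on a Lipschitz graph over the stable subspace (the Hadamard–Perron theorem). This graph has measure zero, and so do its preimages under the flow at integer times, since the flow is locally bi-Lipschitz.

Thus almost every trajectory has $\pi(s,2)>\varepsilon_0$ at some state at arbitrarily late times. At such a state $V^\star(s)-V^\pi(s)>\varepsilon_0$, as claimed.
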